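# Learning noisy boxes and conjunctions under product distributions and Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions and axis-aligned boxes are easy to learn from clean examples. When some examples are corrupted, a natural goal is an error proportional to the amount of noise, in time polynomial in the dimension and in $1/\varepsilon$. We show that this goal can be met under every product distribution, and more generally under every Markov random field with bounded interactions. Let $\mathit{opt}$ be the error of the best box, let $\rho$ be the fraction of examples inserted or deleted by an adversary, and write $\nu=\mathit{opt}+\rho$. Our algorithm returns a box with error $\nu+O(\min\{\nu,\nu^2/p\})+\varepsilon$, where $p$ is the probability of a positive label. In particular, it tolerates malicious noise at the optimal rate $\Omega(\varepsilon)$, and its leading constant is optimal when the noise is small compared to $p$. We also prove that the exponents in the term $\nu^2/p$ cannot be improved by a polynomial-time algorithm that returns a box, unless **NP** = **RP**.

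## 1 Introduction

Conjunctions, and their numerical counterparts, axis-aligned boxes, are among the simplest classifiers. Given clean data, it suffices to take the smallest box around the positive examples. A single corrupted example can ruin this rule.

Valiant [20] introduced the *malicious noise* model to study this difficulty: each example is replaced, with probability $\eta$, by an arbitrary one. Kearns and Li [15] proved that error $\varepsilon$ requires $\eta=O(\varepsilon)$, whereas their efficient algorithm for conjunctions of $d$ variables tolerates a rate of only about $\varepsilon/d$. Mansour and Parnas [18] considered product distributions, where they tolerate a better rate that still decays with $d$. Robust estimation [7] has since removed the dependence on $d$ for the related task of learning a binary product distribution, with error of order $\sqrt{\eta\log(1/\eta)}$. If only the labels are corrupted, polynomial regression reaches error $\mathit{opt}+\varepsilon$, but it takes $d^{O(\log(1/\varepsilon))}$ time and does not return a box [2, 14].

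To our knowledge, it has remained open whether a learner running in time $\mathrm{poly}(d,1/\varepsilon)$ can have error proportional to the noise under every product distribution. We answer this question affirmatively.

We first give an algorithm that handles label noise and corrupted examples together. Its error is always $O(\mathit{opt}+\eta)+\varepsilon$. When the noise is small compared to the probability $p$ of a positive label, the guarantees are sharper:

| Noise model | Error of the returned box |
|---|---|
| agnostic | $\mathit{opt}+O(\mathit{opt}^2/p)+\varepsilon$ |
| malicious | $\eta/(1-\eta)+O(\eta^2/p)+\varepsilon$ |
| nasty | $2\eta+O(\eta^2/p)+\varepsilon$ |

The algorithm knows neither the distribution nor the noise rate. The same bounds hold, with the same leading terms, for Markov random fields in which every coordinate has bounded total interaction.

We then turn to lower bounds. The leading terms in the table are optimal for information-theoretic reasons. For the second-order term, we show that a box with error $\mathit{opt}+O(\mathit{opt}^a/p^b)+\varepsilon$ can be found in polynomial time exactly when $a\le 2$ and $a\le b+1$, assuming **NP** ≠ **RP**.

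Section 2 defines the problem. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 gives the lower bounds. We discuss earlier work in Section 6 and close with Section 7.

## 2 Preliminaries and problem definitions

A *box* is a set $B=B_1\times\dots\times B_d\subseteq\mathbb R^d$, where each $B_i$ is an interval of any kind, possibly empty or unbounded. On $\{0,1\}^d$, boxes are exactly the conjunctions. We write $B_{-i}$ for the product of all sides but the $i$th. When $i$ is clear from the context, $J\times R$ stands for $\{x : x_i\in J,\ x_{-i}\in R\}$.

Let $\mathcal D$ be a distribution of examples $(x,y)\in\mathbb R^d\times\{0,1\}$. Let $\mu$ be the distribution of $x$, and let $p=\Pr(y=1)>0$. The error of a set $X$, used as a classifier, is

$$\mathit{err}(X)=p-\Pr(x\in X,\,y=1)+\Pr(x\in X,\,y=0).\tag{1}$$

The errors of two sets differ by at most the $\mu$-measure of their symmetric difference. We write $\mathit{opt}$ for the infimum of the error over all boxes. The empty box shows that $\mathit{opt}\le p$.

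For $\kappa\ge1$, we call $\mu$ *$\kappa$-dependent* if, for every coordinate $i$ and all Borel sets $J,J'\subseteq\mathbb R$ and $R,R'\subseteq\mathbb R^{d-1}$,

$$\mu(J\times R)\,\mu(J'\times R')\le\kappa\,\mu(J\times R')\,\mu(J'\times R).\tag{2}$$

Product distributions are 1-dependent.

**Example 1.** Let $\mu$ have density $f\propto\exp(\sum_e h_e)$ with respect to an arbitrary product distribution, where $h_e$ depends only on the coordinates in the set $e$. Suppose that $\sum_{e\ni i}\sup|h_e|\le\beta$ for every $i$. Separating the $i$th coordinate from the rest, we have $f(s,z)f(s',z')\le e^{4\beta}f(s,z')f(s',z)$. Integration gives (2) with $\kappa=e^{4\beta}$. This covers Ising models of bounded width with arbitrary external fields, without any high-temperature assumption.

**Problem 1 (NoisyBox).** A *clean sample* of $n$ independent examples is drawn from $\mathcal D$, where $\mu$ is $\kappa$-dependent. An adversary inspects it and makes at most $\rho n$ insertions and deletions in total. Given the resulting sample and $\kappa$, find a box with small error.

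We call $\nu=\mathit{opt}+\rho$ the *total noise*. The problem contains three standard models.

- *Agnostic learning* [16] is the case $\rho=0$.
- Under *nasty noise* [4], we have $\mathit{opt}=0$ and the adversary replaces an $\eta$ fraction of the sample, so $\rho=2\eta$.
- Under *malicious noise* of rate $\eta\le1/2$, we have $\mathit{opt}=0$. The untouched examples form the clean sample and the others are insertions, so $\rho$ concentrates around $\eta/(1-\eta)$.

Examples are treated as distinct items even if their values coincide. The *mass* of a set of examples is its size divided by $n$. For a set of examples $Y$ and a region $R\subseteq\mathbb R^d$, we write $Y(R)$ for the mass of the examples of $Y$ that lie in $R$.

Let $P$ and $N$ be the positive and the negative examples of the input, and let $m=|P|+|N|$. We put

$$q=P(\mathbb R^d),\qquad \sigma=m^{2/3}/n,\qquad \mathit{gain}(R)=P(R)-N(R).$$

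## 3 Learning a box

In this section we describe the algorithm and state its guarantee. The algorithm uses two kinds of regions.

A *tail* is a set $\{x: x_i\in J\}$, where $J$ is an open or closed half-line. We also allow $J=\emptyset$ and $J=\mathbb R$.

To define *cells*, sort the $i$th coordinates of the examples in $P$ and take every $\lceil m^{7/8}\rceil$th value as a breakpoint. The breakpoints and the open intervals around them partition the line. Each part $J$ gives a cell $\{x:x_i\in J\}$. Over all coordinates there are at most $M=3dm^{1/8}$ cells, and a cell given by an open interval contains at most $m^{7/8}$ examples of $P$. Two cells *cross* if they belong to different coordinates. Distinct cells that do not cross are disjoint.

A set of examples $Y$ is *spread* if all crossing cells $a,b$ satisfy

$$Y(a\cap b)\le 256\kappa\,Y(a)Y(b)/q+\sigma.\tag{3}$$

**Algorithm 1:** FindBox$(P,N,\kappa)$

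1. If $P$ is empty, return the empty box. Otherwise set $W\leftarrow P$ and $K\leftarrow\mathbb R^d$.
2. *Filter.* While $W$ violates (3) for some crossing cells $a,b$, remove from $W$ all examples in $a\cap b$.
3. *Peel.* Set $\lambda\leftarrow\max\{1,\,8\kappa N(K)/q\}$, and find a tail $T$ maximizing $N(K\cap T)-\lambda W(K\cap T)$. If the maximum exceeds $\sigma$, set $K\leftarrow K\setminus T$ and repeat this step.
4. *Extend.* For each $i$, find an interval $B_i\supseteq K_i$ maximizing $\mathit{gain}((B_i\setminus K_i)\times K_{-i})$. Set $B\leftarrow B_1\times\dots\times B_d$.
5. If $P(B)+N(B)\le 2q$, return $B$. Otherwise return the empty box.

The factor $1/n$ cancels in every comparison, so the algorithm does not need to know $n$. Every round of filtering or peeling removes an example, and only $O(dm)$ tails and $O(dm^2)$ intervals differ on the input. The running time is therefore polynomial in $m$ and $d$.

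Peeling is a local search on the regularized cost $N(K)-\lambda W(K)$. As $\lambda$ decreases to 1, it produces a chain of boxes, and we call the last one the *seed*. The seed will be so close to an optimal box that different coordinates interact only in the second order. This is why Step 4 can treat them separately.

Filtering is needed because one corrupted example can lie in many tails.

**Example 2.** Let the coordinates be independent bits, each equal to 1 with probability $1/d$, and let only the origin be positive. Insert $2n/d$ positive examples at $(1,\dots,1)$. For large $n$, every nonempty proper tail of the form $\{x_i\ge1\}$ now has more positive than negative examples. Without filtering, none of these tails would be peeled, although the noise rate is only $2/d$.

Our main result is the following.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $n\ge\mathrm{poly}(d,\kappa,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$ over the clean sample, whatever the adversary does, FindBox returns a box with error at most*

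$$\mathit{opt}+\rho+C\kappa\nu\,\min\{1,\ \kappa\nu/p\}+\varepsilon .$$

For constant $\kappa$, substituting the values of $\rho$ from Section 2 gives the table in the introduction. Bounding the minimum by 1 gives the following.

**Corollary 1.** *Under any $\kappa$-dependent distribution, boxes can be learned in polynomial time to error $\varepsilon$ with malicious or nasty noise of rate $\Omega(\varepsilon/\kappa)$, and to error $O(\kappa\cdot\mathit{opt})+\varepsilon$ in the agnostic model. The hypothesis is a box.*

## 4 Analyzing the algorithm

In this section we prove Proposition 1. We first collect the facts about the sample that we need. The rest of the argument is deterministic and follows the steps of the algorithm.

### 4.1 Properties of the sample

Boxes have VC dimension $2d$. The standard uniform deviation bound [6] therefore gives a number

$$\gamma=O\Big(\sqrt{(d+\log(1/\delta))/n}\Big)$$

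such that the following holds with probability at least $1-\delta$. For every box $R$, the events $\{x\in R\}$, $\{x\in R,\,y=1\}$ and $\{x\in R,\,y=0\}$ have frequencies in the clean sample within $\gamma$ of their probabilities. We assume this from now on.

Fix $\zeta>0$, to be chosen later, and a box $O$ with $\mathit{err}(O)\le\mathit{opt}+\zeta/2$. Put $\tau=\nu+\zeta$ and $c=10^{-5}$. Until Section 4.5 we assume that the noise is small,

$$\kappa\tau\le cp,\tag{4}$$

and that the sample is large,

$$\max\{M^2\sigma,\ \ 2dm^{7/8}/n,\ \ 12(d+m^{1/3})\gamma\}\le\zeta,\qquad 8\kappa M\gamma\le\sigma.\tag{5}$$

Let $G$ be the set of clean examples that lie in $O$, whatever their labels and whether or not they were deleted. Let $U$ be the set of *unreliable* examples: those that were inserted, those that were deleted, and the clean examples misclassified by $O$. The mass of $U$ is at most $\rho+\mathit{err}(O)+3\gamma\le\tau$.

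Up to unreliable examples, $P$ equals $G$, the set $N$ equals the clean examples outside $O$, and $P\cup N$ equals the clean sample. Hence every box $R$ satisfies

$$\begin{aligned}
|P(R)-\mu(R\cap O)|&\le U(R)+\gamma,\\
|N(R)-\mu(R\setminus O)|&\le U(R)+2\gamma,\\
|P(R)+N(R)-\mu(R)|&\le U(R)+\gamma.
\end{aligned}\tag{6}$$

We also have $|\mu(O)-p|\le\tau$. By (4) and (6), both $q$ and $\mu(O)$ are within one percent of $p$.

For each $i$, the points with $x_i$ below $O_i$ form a tail, and so do the points with $x_i$ above $O_i$. We call these $2d$ tails *outer*. Their union is the complement of $O$.

### 4.2 Filtering the positive examples

We show that filtering loses few examples of $G$, and that the surviving examples rarely lie in more than one outer tail. Define

$$\Delta=2\cdot10^4\,\kappa\tau^2/p+2\zeta .$$

By (4), we have $\Delta\le3\tau$.

**Proposition 2.** *After filtering, $G\setminus W$ has mass at most $10\tau$. Moreover, every region $K$ satisfies*

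$$\sum_{T\text{ outer}}W(K\cap T)\le W(K\setminus O)+\Delta .$$

Both claims rest on the following lemma.

**Lemma 1.** *Let $Y$ be spread, and let $Z\subseteq Y$ have mass at most $\tau$. Let $\mathcal A$ be a family of cells with $Z(a)\ge Y(a)/2$ for every $a\in\mathcal A$. Then $\sum_{a\in\mathcal A}Y(a)\le9\tau$.*

*Proof.* Let $Q=\sum_{a\in\mathcal A}Y(a)$, and let $t(x)$ be the number of cells of $\mathcal A$ containing $x$. By Cauchy–Schwarz and (3),

$$\frac{Q^2}{4}\le\Big(\frac1n\sum_{x\in Z}t(x)\Big)^2\le\frac{\tau}{n}\sum_{x\in Y}t(x)^2\le\tau\Big(Q+\frac{256\kappa Q^2}{q}+M^2\sigma\Big).$$

By (4) and (5), the right-hand side is at most $\tau Q+Q^2/8+\tau^2$. Thus $Q^2\le8\tau Q+8\tau^2$, which gives $Q\le9\tau$. ∎

*Proof (of Proposition 2).* We first show that $G$ is spread. Let $a=\{x: x_i\in A\}$ and $b$ be crossing cells. Apply (2) with $J=A\cap O_i$, $J'=O_i$ and $R'=O_{-i}$, and with $R$ the part of $O_{-i}$ satisfying the constraint of $b$. This gives

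$$\mu(a\cap b\cap O)\,\mu(O)\le\kappa\,\mu(a\cap O)\,\mu(b\cap O).$$

For any box $R$, we have $|G(R)-\mu(R\cap O)|\le\gamma\le\mu(O)$. Consequently, $\mu(a\cap O)\mu(b\cap O)\le G(a)G(b)+3\gamma\mu(O)$, and

$$G(a\cap b)\le\frac{\kappa\,G(a)G(b)}{\mu(O)}+4\kappa\gamma\le\frac{2\kappa\,G(a)G(b)}{q}+\frac{\sigma}{2M}.\tag{7}$$

Call a round of filtering *paid* if at most half of the examples it removes belong to $G$. Let $L$ consist of $G\setminus P$ together with the examples of $G$ removed in paid rounds, over the whole run. The latter are no more numerous than $P\setminus G$. Since $G\setminus P$ and $P\setminus G$ are disjoint subsets of $U$, the mass of $L$ is at most $\tau$.

Call a cell $a$ *damaged* if $L(a)\ge G(a)/2$. Lemma 1 gives

$$\sum_{a\text{ damaged}}G(a)\le9\tau.\tag{8}$$

We claim that every unpaid round involves a damaged cell. Suppose not, and consider the first unpaid round whose cells $a,b$ are both undamaged. Let $W$ be the set of survivors just before this round.

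An example of $G$ that lies in $a$ and is missing from $W$ either belongs to $L$ or was removed in an earlier unpaid round. In the second case it lies in a damaged cell, which must cross $a$. Using (7), (8) and (4), we obtain

$$W(a)\ge\frac{G(a)}2-\frac{18\kappa\tau}{q}G(a)-\frac\sigma2\ge\frac{G(a)}4-\sigma .$$

Since $W(a)\ge W(a\cap b)>\sigma$, it follows that $G(a)\le8W(a)$. Likewise, $G(b)\le8W(b)$. Now (7) and the violation of (3) give

$$G(a\cap b)\le128\kappa\,W(a)W(b)/q+\sigma/2<W(a\cap b)/2 .$$

So the round is paid, a contradiction.

Hence every example of $G\setminus W$ belongs to $L$ or lies in a damaged cell. Their total mass is at most $\tau+9\tau$, which is the first claim.

For the second claim, call a cell *bad* if it is disjoint from $O$. The final set $W$ is spread, and its examples outside $O$ are unreliable. Lemma 1 therefore gives $\sum_{a\text{ bad}}W(a)\le9\tau$.

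Call a cell of coordinate $i$ *split* if its interval meets both $O_i$ and the complement of $O_i$. There are at most $2d$ split cells. Each is given by an open interval, so it contains at most $m^{7/8}$ examples of $W$.

Suppose that a point lies in $t\ge1$ outer tails, $u$ bad cells and $s$ split cells. Then $t\le u+s$, and so $t-1\le\binom u2+s$. Sum this over the examples of $W$ in $K\setminus O$, and apply (3) to each pair of crossing bad cells. We get

$$\sum_{T\text{ outer}}W(K\cap T)-W(K\setminus O)\le\frac{128\kappa(9\tau)^2}{q}+M^2\sigma+\frac{2dm^{7/8}}n\le\Delta .\qquad∎$$

### 4.3 Computing a seed

Next we show that the seed is close to $O$, and that keeping its part outside $O$ costs almost nothing on the input.

**Proposition 3.** *The seed $K$ satisfies*

$$\mu(O\setminus K)\le23\tau,\qquad\mu(K\setminus O)\le8\tau,\qquad\mathit{gain}(K\setminus O)\ge-\Delta-\zeta .$$

*Proof.* Write $H=G\setminus W$. By Proposition 2, the mass of $H$ is at most $10\tau$. Every box $R$ satisfies

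$$W(R)\ge\mu(R\cap O)-H(R)-\gamma.\tag{9}$$

We prove by induction that $\mu(O\setminus K)\le23\tau$ holds throughout peeling. It holds at the start. Consider a round that begins with a box $K$ satisfying the bound and removes a tail $T$ of coordinate $i$. By (4) and (9), both $\mu(K\cap O)$ and $W(K\cap O)$ are at least $q/2$.

Let $T'$ be the outer tail with the same coordinate and direction as $T$. If $T\subseteq T'$, the round removes no part of $O$. Otherwise $T'\subseteq T$. In this case we write $T\setminus T'=\{x:x_i\in J\}$ and define the box $S=K\cap(T\setminus T')$. The part of $O$ removed in this round is $S\cap O$. Since $T$ scores at least as well as $T'$,

$$\lambda W(S)\le N(S).\tag{10}$$

The interval $J$ begins at an end of $O_i$, so either $J\subseteq O_i$ or $O_i\subseteq J$. In the second case $S\supseteq K\cap O$. Then $\lambda W(S)\ge\lambda q/2>N(K)$, contradicting (10). Thus $J\subseteq O_i$.

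Apply (2) to the intervals $J\cap K_i$ and $O_i\cap K_i$, and to the sets $K_{-i}\setminus O_{-i}$ and $K_{-i}\cap O_{-i}$. This gives

$$\mu(S\setminus O)\,\mu(K\cap O)\le\kappa\,\mu(S\cap O)\,\mu(K\setminus O).$$

By (6), (4) and the choice of $\lambda$,

$$\kappa\mu(K\setminus O)\le\kappa N(K)+2\kappa\tau\le\lambda q/4 .$$

Therefore $\mu(S\setminus O)\le\frac\lambda2\mu(S\cap O)$. Combining this with (9), (10) and (6), we have

$$\lambda\big(\mu(S\cap O)-H(S)-\gamma\big)\le N(S)\le\tfrac\lambda2\,\mu(S\cap O)+U(S)+2\gamma .$$

As $\lambda\ge1$, we conclude that

$$\mu(S\cap O)\le2H(S)+2U(S)+6\gamma .$$

The boxes $S$ of different rounds are disjoint. There are at most $m^{1/3}$ rounds, because each removes more than $m^{2/3}$ negative examples. Summing over the rounds so far, the removed part of $O$ has measure at most $20\tau+2\tau+6\gamma m^{1/3}\le23\tau$. This completes the induction.

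Now let $K$ and $\lambda$ have their final values. Every outer tail $T$ satisfies $N(K\cap T)\le\lambda W(K\cap T)+\sigma$. We sum over these tails and use Proposition 2, together with $2d\sigma\le M^2\sigma\le\zeta$, to get

$$N(K\setminus O)\le\lambda\big(W(K\setminus O)+\Delta\big)+\zeta.\tag{11}$$

Positive examples outside $O$ and negative examples inside $O$ are unreliable. Hence

$$N(K)\le\tau+\lambda(\tau+3\tau)+\zeta\le6\lambda\tau .$$

By (4), this gives $8\kappa N(K)/q<\lambda$, which forces $\lambda=1$.

The second claim now follows from (6), since $\mu(K\setminus O)\le N(K)+2\tau\le8\tau$. The third follows from (11), since $W\subseteq P$. ∎

### 4.4 Extending the seed

The seed already has error $O(\tau)$. The extension step improves the leading constant to the optimal one.

**Proposition 4.** *The box $B$ of Step 4 passes the test in Step 5, and*

$$\mathit{err}(B)\le\mathit{opt}+\rho+C_1\kappa^2\tau^2/p+5\zeta$$

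*for an absolute constant $C_1$.*

The proof uses the fact that the corners of a slightly enlarged box have very small measure. Given boxes $Z\subseteq B$, the $i$th *arm* is $(B_i\setminus Z_i)\times Z_{-i}$. The arms are pairwise disjoint and disjoint from $Z$. Each is a disjoint union of at most two boxes. The *corners* are the points of $B$ that lie neither in $Z$ nor in an arm, that is, those with $x_i\notin Z_i$ for at least two indices $i$.

**Lemma 2.** *Let $Z\subseteq B$ be boxes with $\mu(Z)>0$. Let $r_i$ be the measure of the $i$th arm divided by $\mu(Z)$, and let $r=\sum_i r_i$. Then every Borel set $R$ satisfies*

$$\mu((B_i\setminus Z_i)\times R)\le\kappa r_i\,\mu(Z_i\times R).\tag{12}$$

*Furthermore, $\mu(B\setminus Z)\le\kappa r\,\mu(B)$, and the corners have measure at most $\kappa^2r^2\mu(B)$.*

*Proof.* Inequality (12) is (2) with $J=B_i\setminus Z_i$, $J'=Z_i$ and $R'=Z_{-i}$.

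Let $A_i=\{x\in B:x_i\notin Z_i\}$. By (12), we have $\mu(A_i)\le\kappa r_i\mu(B)$. For $j\ne i$, it also gives $\mu(A_i\cap A_j)\le\kappa r_i\mu(A_j)\le\kappa^2r_ir_j\mu(B)$. Summing over indices and over pairs proves the two remaining claims. ∎

*Proof (of Proposition 4).* Define

$$E_i=(B_i\setminus K_i)\times K_{-i},\qquad F_i=(O_i\setminus K_i)\times K_{-i},$$

and form the disjoint unions

$$X=K\cup\bigcup_iE_i,\qquad Y=(K\cap O)\cup\bigcup_iF_i .$$

We will show that $B$ is close to $X$, that $O$ is close to $Y$, and that the error of $X$ exceeds the error of $Y$ by little more than $\rho$.

By Proposition 3, we have $\mu(K\cap O)\ge p/2$. In particular $K_i\cup O_i$ is an interval. Both it and $K_i$ are candidates in Step 4, so

$$\mathit{gain}(E_i)\ge\max\{0,\ \mathit{gain}(F_i)\}.\tag{13}$$

*Comparing $B$ and $X$.* The sets $E_i$ are disjoint and lie outside $K$. By (6) and Proposition 3,

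$$\sum_iP(E_i)\le23\tau+\tau+2d\gamma\le25\tau .$$

By (13), we have $N(E_i)\le P(E_i)$. Another use of (6) gives $\sum_i\mu(E_i)\le50\tau+\tau+2d\gamma\le52\tau$. So Lemma 2 applies to $K\subseteq B$ with $r\le104\tau/p$. First, it gives

$$\mu(B)\le\frac{\mu(K)}{1-\kappa r}\le\frac{\mu(O)+8\tau}{1-104c}\le1.1\,p .$$

By (6), the box $B$ then passes the test in Step 5. Second, $B\setminus X$ is the set of corners, and so $\mu(B\setminus X)=O(\kappa^2\tau^2/p)$. Note that $X\subseteq B$.

*Comparing $O$ and $Y$.* Apply Lemma 2 to $K\cap O\subseteq O$. The arms lie in $O\setminus K$, so $r\le46\tau/p$. The set $Y$ contains $K\cap O$ and all of these arms. Hence $\mu(O\setminus Y)=O(\kappa^2\tau^2/p)$.

In the other direction, $Y\setminus O$ is the union of the sets $(O_i\setminus K_i)\times(K_{-i}\setminus O_{-i})$. By (12), its measure is at most $\kappa r\,\mu(K\setminus O)=O(\kappa\tau^2/p)$.

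*Comparing $X$ and $Y$.* By Proposition 3 and (13),

$$\mathit{gain}(X)-\mathit{gain}(Y)=\mathit{gain}(K\setminus O)+\sum_i\big(\mathit{gain}(E_i)-\mathit{gain}(F_i)\big)\ge-\Delta-\zeta .$$

One insertion or deletion changes the left-hand side by at most $1/n$. On the clean sample, the same difference is therefore at least $-\Delta-\zeta-\rho$. Each of $X$ and $Y$ is a disjoint union of at most $2d+1$ boxes. Passing from frequencies to probabilities thus costs at most $4(2d+1)\gamma\le\zeta$. By (1),

$$\mathit{err}(X)\le\mathit{err}(Y)+\rho+\Delta+2\zeta .$$

The three comparisons, the definition of $\Delta$, and the bound $\mathit{err}(O)\le\mathit{opt}+\zeta/2$ give the claim. ∎

### 4.5 Removing the assumptions

It remains to choose $\zeta$, and to handle the cases in which (4) fails.

*Proof (of Proposition 1).* We take $n$ large enough that $\gamma\le\varepsilon/12$.

Step 5 gives a crude bound that needs neither (4) nor (5). The returned box has measure at most $2q+\rho+\gamma$, and $q\le p+\rho+\gamma$. Its error exceeds its measure by at most $p$, so the error is at most

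$$3(p+\rho+\gamma).\tag{14}$$

Suppose first that $\kappa\nu>cp/2$. Then (14) is at most $(6/c+3)\kappa\nu+\varepsilon$, while $\min\{1,\kappa\nu/p\}\ge c/2$. The claim follows for a large enough $C$.

Suppose next that $\kappa\nu\le cp/2$ and $p\le\varepsilon/8$. Then $\rho\le p$, and (14) is at most $\varepsilon$.

In the remaining case, $\kappa\nu\le cp/2$ and $p>\varepsilon/8$. Set

$$\zeta=\frac{\varepsilon}{\kappa\max\{16/c,\ 2C_1+5\}} .$$

Then $\kappa\zeta\le cp/2$, so (4) holds. We also have $\rho\le1/2$, and so $n/2\le m\le2n$. Write $D=\sqrt{d+\log(1/\delta)}$. The three terms in the maximum in (5) are

$$O(d^2n^{-1/12}),\qquad O(dn^{-1/8}),\qquad O(dDn^{-1/6}),$$

and $\kappa M\gamma/\sigma=O(\kappa dDn^{-1/24})$. Hence (5) holds once $n$ exceeds a fixed polynomial in $d$, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$.

We may now apply Proposition 4. Since $\tau^2\le2\nu^2+2\zeta^2$ and $\kappa\zeta\le p$, the error is at most

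$$\mathit{opt}+\rho+2C_1\kappa^2\nu^2/p+(2C_1\kappa+5)\zeta .$$

The last term is at most $\varepsilon$, and in this case $\min\{1,\kappa\nu/p\}=\kappa\nu/p$. ∎

## 5 Lower bounds

In this section we show that, for product distributions, neither the leading term nor the exponents of the second-order term can be improved.

The leading term is settled by a classical argument [4, 15]. Let $d=1$, and let $\mu$ give probability $\theta<\rho$ to the point 1 and the rest to the point 0. The positive region is either $\{0\}$ or $\{0,1\}$. For every example at 1, the adversary inserts a copy with the opposite label. For large $n$, this is within the budget with probability $1-o(1)$. The input is then the same for both targets. For one of them, the returned set has error at least $\theta$ with probability at least $1/2-o(1)$. Variants of this argument give the terms $\eta/(1-\eta)$ and $2\eta$ for malicious and nasty noise.

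The second-order term is needed for computational reasons.

**Proposition 5.** *Let $a,C'>0$ and $b\ge0$ be constants with $a>2$ or $a>b+1$. Unless* **NP** = **RP**, *no algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ returns, with probability at least $2/3$, a box with error at most*

$$\mathit{opt}+C'\,\mathit{opt}^a/p^b+\varepsilon .$$

*This holds even if $\rho=0$ and $\mu$ is a product distribution on $\{0,1\}^d$.*

*Proof.* We use such an algorithm to find a maximum independent set in a graph on the vertices $1,\dots,k$, where $k\ge2$. Let $\alpha$ be the size of a maximum independent set.

Let $s\le1$ and $t\le1/(4k)$ be positive rationals, to be chosen later. An example consists of independent bits $x_0,x_1,\dots,x_k$, with $\Pr(x_0=1)=s$ and $\Pr(x_i=1)=t$ for $i\ge1$.

If $x_0=0$, the label is 0. If $x_0=1$, let $I=\{i\ge1:x_i=1\}$. The label is then 1 with probability $(1+\phi(I))/2$, where

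$$\phi(I)=\begin{cases}1&\text{if }I=\emptyset,\\ t/(2-2t)&\text{if }|I|=1,\\ -1&\text{if $I$ is an edge},\\ 0&\text{otherwise.}\end{cases}$$

Put $z=(1,0,\dots,0)$, $h_0=s(1-t)^k$ and $h=st^2(1-t)^{k-2}$. By (1), the quantity $p-\mathit{err}(B)$ is a sum over the points of $B$. The point $z$ contributes $h_0$. Among the other points with $x_0=1$, a singleton contributes $h/2$, an edge contributes $-h$, and the rest contribute 0. Points with $x_0=0$ contribute at most 0.

If $z\notin B$, then $p-\mathit{err}(B)\le kh/2<h_0$. If $z\in B$, let $V=\{i\ge1:1\in B_i\}$, and let $e(V)$ be the number of edges inside $V$. Then

$$p-\mathit{err}(B)\le h_0+\tfrac h2\big(|V|-2e(V)\big),$$

with equality when $0\notin B_0$.

Deleting one endpoint of each edge turns $V$ into an independent set of size at least $|V|-2e(V)$. It follows that $p-\mathit{opt}=h_0+h\alpha/2$. A box with error less than $\mathit{opt}+h/2$ must therefore contain $z$ and satisfy $|V|-2e(V)>\alpha-1$. Such a box yields a maximum independent set.

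We have $p\ge h_0\ge s/2$ and $h\ge st^2/2$. The box $\{z\}$ shows that $\mathit{opt}\le skt$. Hence

$$\frac{C'\,\mathit{opt}^a/p^b}{h}\le C'\,2^{b+1}\,k^a\,s^{a-b-1}\,t^{a-2}.$$

If $a>2$, take $s=1$ and let $t$ be a small enough inverse polynomial in $k$. If $a>b+1$, take $t=1/(4k)$ and let $s$ be a small enough inverse polynomial in $k$. In either case, the right-hand side is at most $1/8$.

Run the algorithm with $\varepsilon=h/8$. The examples can be generated in polynomial time with negligible statistical error, and $1/\varepsilon$ is polynomial in $k$. With constant probability, the returned box has error at most $\mathit{opt}+h/4$. This places the independent set problem in **RP**. ∎

The two results match. If $a\le2$ and $a\le b+1$, then $\mathit{opt}\le p\le1$ gives $\mathit{opt}^2/p\le\mathit{opt}^a/p^b$. So FindBox attains every pair of exponents that Proposition 5 does not exclude.

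## 6 Related work

Some assumption on the distribution is necessary. For arbitrary distributions, it is **NP**-hard to find a conjunction with error noticeably below $1/2$, even when $\mathit{opt}$ is an arbitrarily small constant [10]. If other hypotheses are allowed, Awasthi et al. [1] obtain an approximation ratio of roughly $d^{1/3}$.

Polynomial regression [14] gives error $\mathit{opt}+\varepsilon$ in quasi-polynomial time under product distributions [2] and under symmetric distributions [11]. For statistical query algorithms, superpolynomial time is necessary even under the uniform distribution [9]. Klivans et al. [17] reach error $2\eta+\varepsilon$ with nasty noise under the uniform distribution. Their result covers all constant-depth circuits, and it also takes quasi-polynomial time.

Fully polynomial algorithms with dimension-free error are known for halfspaces, which include conjunctions, under particular distributions. The error is $O(\eta)$ under the Gaussian distribution [8] and $\eta^{\Omega(1)}$ under the uniform distribution on the hypercube [5]. These results do not cover distributions such as the one in Example 2, where many individually rare constraints matter together.

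The work closest in technique is that of Jia et al. [13]. They recover an affine image of the uniform distribution on a cube from a corrupted sample, with total variation error $O(\eta)$. The idea of deleting points from overfull intersections of two slabs is theirs. In their setting, the expected mass of a slab follows from its geometry. Here the density is unknown, so the test (3) compares the surviving examples with their own marginals, which shrink as the filter runs. The damaged-cell argument in Proposition 2 shows that this does not cause a cascade of deletions. Charging the removed clean points to removed corrupted points is the standard accounting for filters [7].

Peeling a box and then enlarging it is the scheme of the PRIM heuristic of Friedman and Fisher [12]. Two further devices appear in the work of Tatti [19] on confidence bands: varying the weight in a regularized cost to obtain a chain of boxes, and requiring the box to contain a seed so that the remaining problem can be solved exactly.

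The optimality of our leading terms refers to deterministic hypotheses, such as boxes. Blanc [3] shows that hypotheses that predict at random can have smaller leading constants.

## 7 Concluding remarks

We showed that boxes and conjunctions can be learned in fully polynomial time with error proportional to the total noise, under all product distributions and all Markov random fields with bounded interactions. When the noise is small compared to the probability of a positive label, the error is optimal up to a second-order term. The exponents in that term are the best possible for efficient algorithms that return a box.

We did not optimize the constant $C$ or the degree of the polynomial sample bound, and both are large. It would be useful to know whether a sample size nearly linear in $d$ suffices. Another open question is the best approximation ratio when $\mathit{opt}$ is a constant fraction of $p$, where our bound gives only a large constant.

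## References

1. Awasthi, P., Blum, A., Sheffet, O.: Improved guarantees for agnostic learning of disjunctions. COLT (2010)
2. Blais, E., O'Donnell, R., Wimmer, K.: Polynomial regression under arbitrary product distributions. Machine Learning 80 (2010)
3. Blanc, G.: Robust learning with optimal error. arXiv:2604.02555 (2026)
4. Bshouty, N.H., Eiron, N., Kushilevitz, E.: PAC learning with nasty noise. Theoretical Computer Science 288 (2002)
5. Chandrasekaran, G., Klivans, A.R., Stavropoulos, K., Vasilyan, A.: A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. Preprint (2025)
6. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
7. Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., Stewart, A.: Robust estimators in high dimensions without the computational intractability. FOCS (2016)
8. Diakonikolas, I., Kane, D.M., Stewart, A.: Learning geometric concepts with nasty noise. STOC (2018)
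9. Feldman, V.: A complete characterization of statistical query learning with applications to evolvability. Journal of Computer and System Sciences 78 (2012)
10. Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On agnostic learning of parities, monomials, and halfspaces. SIAM Journal on Computing 39 (2009)
11. Feldman, V., Kothari, P.: Agnostic learning of disjunctions on symmetric distributions. Journal of Machine Learning Research 16 (2015)
12. Friedman, J.H., Fisher, N.I.: Bump hunting in high-dimensional data. Statistics and Computing 9 (1999)
13. Jia, H., Kothari, P.K., Vempala, S.S.: Beyond moments: robustly learning affine transformations with asymptotically optimal error. FOCS (2023)
14. Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. SIAM Journal on Computing 37 (2008)
15. Kearns, M., Li, M.: Learning in the presence of malicious errors. SIAM Journal on Computing 22 (1993)
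16. Kearns, M., Schapire, R.E., Sellie, L.M.: Toward efficient agnostic learning. Machine Learning 17 (1994)
17. Klivans, A.R., Stavropoulos, K., Vasilyan, A.: Learning constant-depth circuits in malicious noise models. COLT (2025)
18. Mansour, Y., Parnas, M.: Learning conjunctions with noise under product distributions. Information Processing Letters 68 (1998)
19. Tatti, N.: Approximation algorithms for confidence bands for time series. ECML PKDD (2021). arXiv:2112.06225
20. Valiant, L.G.: Learning disjunctions of conjunctions. IJCAI (1985)
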